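# The Price of Staying in the Sublevel Set: Optimal Second-Order and Tensor Methods under Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization when the $p$th derivative, $p\ge2$, is $L$-Lipschitz only on the initial sublevel set. Call a method *confined* if it never queries a point outside that set. For initial distance $R$ and initial gap $\Delta\ge2\varepsilon$, we prove that the deterministic oracle complexity of confined methods is
$$
\Theta\left(1+\Big(\frac{LR^{p+1}}{\Delta}\Big)^{\frac1{p+1}}\sqrt{\log\frac\Delta\varepsilon}+\Big(\frac{LR^{p+1}}{\varepsilon}\Big)^{\frac2{3p+1}}\right).
$$
The middle term is the price of confinement. It becomes larger when the starting value is closer to optimal, and randomization does not remove it. The matching method uses three oracle calls per iteration and is supplied only with $L$.

For Lipschitz Hessians, the best confined rate is therefore $K^{-3}$ uniformly in the initial gap, and $K^{-7/2}$ after a finite transition. A second method attains $K^{-7/2}$ from the start under the same local assumption. It probes outside the sublevel set and learns nothing there except that it has left.

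## 1 Introduction

We study methods that call the oracle only at points no worse than the starting point. A call returns the value of the objective and its derivatives up to order $p$.

### 1.1 Motivation

Tupitsa's cubic SESOP [1] assumes a Lipschitz Hessian only on
$$\mathcal C_0=\{x:f(x)\le f(x^0)\}.$$
This suffices because a first-exit argument keeps every fixed-coefficient step inside $\mathcal C_0$ [1, Lemma 2.5]. With restarts, the method converges as $K^{-2}$. That order is sharp for linear-span methods with a fixed budget of gradients and Hessian–vector products [1, Theorem 4.3].

The hard function in that theorem is quadratic on $\mathcal C_0$, so one full Hessian solves it. With full Hessians, the optimal rate for globally smooth functions is $K^{-7/2}$. The methods attaining it build models at extrapolated points. Such points may lie outside $\mathcal C_0$, where the assumption of [1] gives no Taylor estimate.

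This leaves two questions. How fast can a method with full derivatives be if it keeps the level-set invariance of cubic SESOP? If something is lost, is the cause the local assumption or the invariance?

### 1.2 Related work

Table 1 compares the guarantees for $p=2$. Here $D_0$ is the radius of $\mathcal C_0$ about a minimizer, and $L_0$ bounds the Hessian on it.

**Table 1.** Objective error after $K$ oracle calls, up to constants.

| Method | Hessian Lipschitz on | Confined | Error |
|---|---|---|---|
| Cubic Newton [2] | $\mathcal C_0$ | yes | $LD_0^3/K^2$ |
| Restarted cubic SESOP [1], vector oracle | $\mathcal C_0$ | yes | $(L_0D_0^2+LD_0^3)/K^2$ |
| Accelerated cubic Newton [3] | $\mathbb R^d$ | not established | $LR^3/K^3$ |
| Optimal acceleration [6, 7] | $\mathbb R^d$ | no | $LR^3/K^{7/2}$ |
| Algorithm 1 | $\mathcal C_0$ | yes | $LR^3/K^3$, eventually $LR^3/K^{7/2}$ |
| Algorithm 2 | $\mathcal C_0$ | no | $LR^3/K^{7/2}$ |

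**Tensor methods.** Under global smoothness, the basic and accelerated tensor methods have rates $K^{-p}$ and $K^{-(p+1)}$ [4]. The Monteiro–Svaiter framework [5] leads to $K^{-(3p+1)/2}$ [6, 7], which is optimal [8]. Recent work treats weaker smoothness conditions through bounds on the sublevel set [9, 10]. We know of no earlier confined method with a rate better than $K^{-p}$ uniformly over our class.

**Tools used here.** The relative-error condition and the basic potential come from [5]. Damping a step in place of a parameter search is due to Carmon et al. [6]. Algorithm 2 uses a prescribed proximal schedule with amortized inner work, as in Kovalev and Gasnikov [7]. Additional friction is known to make the squared velocities of an accelerated method summable with growing weights [11]. We obtain this effect by an averaging step.

**Constraints on the trajectory.** Square-root factors of the same geometric origin as ours occur in the path length of gradient flow on quadratics [12] and in chasing nested convex bodies [13]. Those results measure distance rather than oracle calls. Salem, Gupta, and Kamble [15] bound regret under a different constraint, coordinatewise monotonicity. Our lower bound hides directions by the standard random rotation [14].

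### 1.3 Contributions and organization

- **A confined proximal step.** Projecting the extrapolated point onto a set certified by the current Taylor model preserves the Monteiro–Svaiter condition (Lemma 2.4).
- **A confined accelerated method.** Algorithm 1 attains the bound in the abstract at every accuracy, without knowing $R$, the initial gap, or $\varepsilon$ (Theorem 3.1).
- **A matching lower bound.** The additional term is necessary, including its square-root logarithm (Theorem 3.2 and Corollary 3.3).
- **The source of the loss.** For $p=2$, the term disappears once outside probes are allowed (Theorem 4.1).

Section 2 defines the method and proves its one-step estimates. Section 3 determines the confined complexity, and Section 4 drops confinement. The lower bound is proved in Appendix A. All bounds count oracle calls, and the explicit model problems are solved exactly.

## 2 The method and its one-step guarantees

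We first show that one oracle call certifies a convex part of $\mathcal C_0$. We then build a proximal step from such sets and place it in an accelerated scheme.

### 2.1 Notation and main assumptions

Norms are Euclidean or induced by the Euclidean norm. Iteration indices are superscripts on vectors and subscripts on scalars. The letters $c,C$ denote positive constants that depend only on the integer $p\ge2$ and may change from line to line.

**Assumption 2.1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $p$ times continuously differentiable. It has a minimizer $x^\star$ with $\|x^0-x^\star\|\le R$.

**Assumption 2.2 (Local smoothness).** For all $x,y\in\mathcal C_0$,
$$\|D^pf(x)-D^pf(y)\|\le L\|x-y\|.$$

For $p=2$ these are the assumptions of [1] with $L=2H$, except that $\mathcal C_0$ need not be bounded.

Write $f_\star=f(x^\star)$ and $\Delta_0=f(x^0)-f_\star$, and suppose $\Delta_0>0$. An $\varepsilon$-solution is a point with $f-f_\star\le\varepsilon$. In the upper bounds we translate so that $x^0=0$ and $f(0)=0$. Thus $\mathcal C_0=\{f\le0\}$.

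Let $T_x$ be the Taylor polynomial of degree $p$ at $x$, and put
$$U_x(z)=T_x(z)+L\|z-x\|^{p+1}.$$
Since $\mathcal C_0$ is convex, Taylor's formula gives, for $x,z\in\mathcal C_0$,
$$
\tfrac L2\|z-x\|^{p+1}\le U_x(z)-f(z)\le2L\|z-x\|^{p+1},\tag{1}
$$
$$
\|\nabla U_x(z)-\nabla f(z)\|\le(p+2)L\|z-x\|^p.\tag{2}
$$
It also gives $\nabla^2U_x(z)\succeq\nabla^2f(z)+pL\|z-x\|^{p-1}I$. Hence $U_x$ is convex on $\mathcal C_0$, as in [4].

### 2.2 A proximal step inside the sublevel set

For $x\in\mathcal C_0$, define
$$\mathcal N(x)=\{z:U_x\le0\text{ on the segment }[x,z]\}.$$
The oracle answer at $x$ determines this set. For $p=2$ the model is convex everywhere, so $\mathcal N(x)=\{U_x\le0\}$. The next lemma adapts the first-exit argument of [1].

**Lemma 2.3 (Certified set).** For $x\in\mathcal C_0$ we have $\mathcal N(x)=\{z\in\mathcal C_0:U_x(z)\le0\}$. This set is convex and compact. Each of its points with $U_x<0$ is interior.

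*Proof.* Convexity of $U_x$ on $\mathcal C_0$ gives the inclusion $\supseteq$.

Conversely, let $z\in\mathcal N(x)$ with $z\ne x$. Then $f(x+t(z-x))<0$ for small $t>0$. This is clear if $f(x)<0$. If $f(x)=0$, the Taylor polynomial is negative for such $t$, and its lowest nonzero term dominates the remainder $o(t^p)$. If $f(z)>0$, the segment therefore contains a point $q\ne x$ with $f(q)=0$. Then (1) gives $U_x(q)>0$, a contradiction.

Compactness follows from coercivity of $U_x$. At a point of the set with $U_x<0$, also $f<0$, and both inequalities persist nearby. ∎

Set $M=(p+1)(p+4)2^{p+1}L$. Let $x$ be a queried point with *slack* $S=-f(x)\ge0$. Given a center $\bar x$, which may lie outside $\mathcal C_0$, and a number $\mu\ge0$, put
$$
\omega(z)=\frac\mu2\|z-\bar x\|^2+\frac M{p+1}\|z-\bar x\|^{p+1}.
$$
The procedure $\operatorname{Step}(x,\bar x,\mu)$ is as follows.

1. Query the point $y$ nearest to $\bar x$ in $\{q\in\mathcal N(x):U_x(q)\le-S/2\}$.
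2. Query the minimizer $z$ of $U_y+\omega$ over $\mathcal N(y)$.
3. Return $z$ and $\lambda=\mu+M\|z-\bar x\|^{p-1}$.

Both queries lie in $\mathcal C_0$. The next lemma shows that the model at $y$ can replace a model at $\bar x$.

**Lemma 2.4 (Relative error).** Suppose that $S>0$ and $\omega(x)\le S/4$, or that $x=\bar x=0$. Then
$$
\|\nabla f(z)+\lambda(z-\bar x)\|\le\tfrac14\lambda\|z-\bar x\|.\tag{3}
$$

*Proof.* In the first case, $x$ is feasible in the definition of $y$. Hence $\|y-\bar x\|\le\|x-\bar x\|$ and
$$U_y(z)+\omega(z)\le f(y)+\omega(y)\le-S/4<0.$$
In the second case, $y=0$, and the minimum is negative because $\nabla f(0)\ne0$. In both cases $z$ is interior to $\mathcal N(y)$. Stationarity and (2) give
$$
\|\nabla f(z)+\nabla\omega(z)\|\le(p+2)L\|z-y\|^p.\tag{4}
$$

We claim that $\|y-\bar x\|\le\|z-\bar x\|$. Only the first case needs proof. Suppose the claim fails, and put $r=\|x-\bar x\|$. Then $\|z-y\|\le2r$ and $\|z-x\|\le2r$. Convexity of $f+\omega$ and (4) yield
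$$f(z)\le f(x)+\omega(x)+(p+2)L(2r)^{p+1}.$$
By (1) and the choice of $M$,
$$
U_x(z)\le-\tfrac34S+\tfrac M{p+1}r^{p+1}\le-\tfrac34S+\omega(x)\le-S/2.
$$
Thus $z$ is feasible in the definition of $y$ and is closer to $\bar x$, a contradiction.

The claim gives $\|z-y\|\le2\|z-\bar x\|$. Substitute this in (4), and use $\nabla\omega(z)=\lambda(z-\bar x)$ and $(p+2)2^pL\le M/4$. ∎

### 2.3 The confined accelerated method

The method caps each extrapolation according to the current slack. It also mixes its dual point $v$ with a running average $u$, which will limit the distance traveled. Put $\kappa=1/24$.

**Algorithm 1. Confined acceleration.** Input: $L$.

Compute $(x^1,\lambda)=\operatorname{Step}(0,0,0)$ and set
$$A_1=2/\lambda,\qquad W_1=\|x^1\|^2,\qquad u^1=v^1=-\nabla f(x^1)/\lambda.$$
For $k=1,2,\dots$:

1. Query $x^k$. Put $S_k=-f(x^k)$ and $N_k=\big(MA_kW_k^{(p-1)/2}\big)^{2/(3p+1)}$.
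2. Reading division by zero as $+\infty$, set
$$
\theta_k=\min\left\{\frac\kappa{2N_k},\ \frac{(S_k/(8M))^{1/(p+1)}}{\|v^k-x^k\|}\right\},\qquad \mu_k=\frac{\kappa(1-\theta_k)}{A_k\theta_k^2}.
$$
3. Put $\bar x^k=x^k+\theta_k(v^k-x^k)$ and $(z^k,\lambda_k)=\operatorname{Step}(x^k,\bar x^k,\mu_k)$.
4. Put $a_k=\kappa/(\lambda_k\theta_k)$, $A_{k+1}=A_k+a_k$, and $\tau_k=a_k/A_{k+1}$.
5. Put $\delta^k=(z^k-\bar x^k)/\theta_k$, $W_{k+1}=W_k+\|\delta^k\|^2$, and $\hat v^k=v^k-a_k\nabla f(z^k)$.
6. Update
$$
x^{k+1}=x^k+\frac{\tau_k}{\theta_k}(z^k-x^k),\quad u^{k+1}=u^k+\tau_k(\hat v^k-u^k),\quad v^{k+1}=\hat v^k+\tau_k(u^k-\hat v^k).
$$

The sequence $N_k$ is nondecreasing and $N_1\ge1$. Since $\lambda_k\ge\mu_k$, we have $\tau_k\le\theta_k\le\kappa/2$. In particular, $x^{k+1}\in[x^k,z^k]\subseteq\mathcal C_0$.

### 2.4 The potential used throughout

For a comparison point $q$, define
$$
E_k(q)=A_k\big(f(x^k)-f(q)\big)+\tfrac12\|v^k-q\|^2+\tfrac12\|u^k-q\|^2+\tfrac12\|x^k-u^k\|^2.
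$$
The choice $q=x^\star$ will bound the error. The choice $q=0$ shows that the method always has enough slack for its next step.

**Lemma 2.5 (Potential and slack).** Algorithm 1 is well defined, and (3) holds at every step. For all $k\ge1$ and all $q$,
$$
E_k(q)+\frac\kappa8W_k+\frac16\sum_{i=1}^{k-1}\tau_i\|v^i-x^i\|^2\le\|q\|^2.\tag{5}
$$
Moreover, $S_k>0$ and $\|v^k-x^k\|^2\le6A_kS_k$.

*Proof.* At initialization, (3) gives $\|v^1-x^1\|\le\|x^1\|/4$. Convexity then gives
$$E_1(q)\le\|q\|^2-\|x^1\|^2+\tfrac32\|v^1-x^1\|^2\le\|q\|^2-W_1/2.$$

Suppose (5) holds at $k$. Taking $q=0$ gives $S_k>0$ and
$$\|v^k-x^k\|^2\le3\big(\|v^k\|^2+\|u^k\|^2+\|x^k-u^k\|^2\big)\le6A_kS_k.$$
Consequently $\omega(x^k)\le3\kappa S_k+S_k/8=S_k/4$, and Lemma 2.4 applies.

Drop the index, mark new values by $+$, and put $g=\nabla f(z)$. Convexity gives
$$
A_+f(x^+)-Af(x)-af(q)\le\frac a\theta\big[f(z)-(1-\theta)f(x)-\theta f(q)\big]\le a\,g^T(\delta+v-q).
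$$
Expanding $\|\hat v-q\|^2$, we obtain
$$
A_+f(x^+)-Af(x)-af(q)+\tfrac12\|\hat v-q\|^2-\tfrac12\|v-q\|^2\le\tfrac12\|\delta+ag\|^2-\tfrac12\|\delta\|^2.\tag{6}
$$
By (3), $\|ag+\kappa\delta\|\le\kappa\|\delta\|/4$. Hence $\|\delta+ag\|\le(1-3\kappa/4)\|\delta\|$, and the right side of (6) is at most $-\kappa\|\delta\|^2/2$.

The averaging step satisfies
$$
\|v^+-q\|^2+\|u^+-q\|^2=\|\hat v-q\|^2+\|u-q\|^2-2\tau(1-\tau)\|\hat v-u\|^2.
$$
Also $x^+-u^+=(1-\tau)(x-u)+\tau(\delta+ag)$, so
$$\|x^+-u^+\|^2\le(1-\tau)\|x-u\|^2+\tau\|\delta\|^2.$$
Combining these relations and using $\tau\le\kappa/2$ gives
$$
E_{k+1}(q)-E_k(q)\le-\frac\kappa4\|\delta\|^2-\frac\tau2\big(\|\hat v-u\|^2+\|x-u\|^2\big).
$$
Finally,
$$\|v-x\|^2\le3\big(\|ag\|^2+\|\hat v-u\|^2+\|x-u\|^2\big),\qquad\|ag\|\le\tfrac54\kappa\|\delta\|.$$
Thus the change in $E_k(q)$ is at most $-\kappa\|\delta\|^2/8-\tau\|v-x\|^2/6$. This proves (5) at $k+1$. ∎

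## 3 The complexity of confined methods

### 3.1 Global convergence

An iteration either increases $N_k$ by a constant or makes an extrapolation as long as the slack permits. The first kind gives the usual optimal complexity. The second kind is counted by bounding the total length.

**Theorem 3.1 (Confined convergence).** Under Assumptions 2.1–2.2, Algorithm 1 is confined and makes three queries per iteration. For every $0<\varepsilon<\Delta_0$, the point $x^k$ is an $\varepsilon$-solution whenever
$$
k\ge C\left[1+\Big(\frac{LR^{p+1}}{\Delta_0}\Big)^{\frac1{p+1}}\sqrt{1+\log\frac{\Delta_0}\varepsilon}+\Big(\frac{LR^{p+1}}\varepsilon\Big)^{\frac2{3p+1}}\right].\tag{7}
$$

*Proof.* Confinement was shown in Section 2. Taking $q=x^\star$ in (5) gives
$$
f(x^k)-f_\star\le\frac{R^2}{A_k},\qquad W_k\le192R^2,\qquad\sum_k\tau_k\|v^k-x^k\|^2\le6R^2.\tag{8}
$$
It suffices to count the iterations with $A_k<R^2/\varepsilon$. Observe that
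$$
\lambda_k\le2\mu_k\quad\Longrightarrow\quad A_{k+1}\ge(1+\theta_k/2)A_k\quad\text{and}\quad\tau_k\ge\theta_k/3.\tag{9}
$$
Call an iteration *capped* if $\lambda_k\le2\mu_k$ and $\theta_k<\kappa/(2N_k)$.

**Step 1: count the iterations that are not capped.** If $\lambda_k>2\mu_k$, then $M(\theta_k\|\delta^k\|)^{p-1}>\mu_k$. Therefore
$$
\|\delta^k\|^{p-1}>\frac\kappa{2MA_k\theta_k^{p+1}}\ge\frac{N_k^{p+1}}{MA_k}=\Big(\frac{W_k}{N_k}\Big)^{(p-1)/2},
$$
so $W_{k+1}\ge(1+1/N_k)W_k$. Otherwise $\theta_k=\kappa/(2N_k)$, and (9) gives $A_{k+1}\ge(1+c/N_k)A_k$.

Since $N_k\ge1$, either case implies $N_{k+1}\ge N_k+c$. While $A_k<R^2/\varepsilon$, (8) gives $N_k\le C(LR^{p+1}/\varepsilon)^{2/(3p+1)}$. These iterations are therefore covered by the first and last terms of (7).

**Step 2: count the capped iterations with $A_k<2R^2/\Delta_0$.** Put $\ell=(\Delta_0/L)^{1/(p+1)}$. Lemma 2.5 and $S_k\le\Delta_0$ give
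$$
\theta_k\ge\frac{(S_k/(8M))^{1/(p+1)}}{\sqrt{6A_kS_k}}\ge\frac{c\ell}{\sqrt{A_k\Delta_0}}.
$$
The second inequality holds because the exponent of $S_k$ is negative. By (9), each such iteration increases $\sqrt{A_k}$ by at least $c\ell/\sqrt{\Delta_0}$. Their number is at most $1+CR/\ell$.

**Step 3: count the remaining capped iterations.** Let $I$ be the set of capped iterations with $2R^2/\Delta_0\le A_k<R^2/\varepsilon$. For $k\in I$, (8) gives $S_k\ge\Delta_0/2$, so $\theta_k\|v^k-x^k\|\ge c\ell$. From (8), (9), and $A_{k+1}\le2A_k$,
$$\sum_{k\in I}\theta_k\le C\log\frac{\Delta_0}\varepsilon,\qquad\sum_{k\in I}\theta_k\|v^k-x^k\|^2\le18R^2.$$
Cauchy–Schwarz now gives
$$c\ell\,|I|\le\sum_{k\in I}\theta_k\|v^k-x^k\|\le CR\sqrt{\log(\Delta_0/\varepsilon)}.$$
Adding the three counts proves (7). ∎

For a fixed function, the last term of (7) dominates as $\varepsilon\to0$. The method therefore eventually has the unrestricted optimal rate $O(LR^{p+1}k^{-(3p+1)/2})$.

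For a bound independent of the initial gap, note that $t^{-1/(p+1)}\sqrt{1+\log t}$ is bounded on $[1,\infty)$. Hence
$$
C\big[1+(LR^{p+1}/\varepsilon)^{1/(p+1)}\big]\tag{10}
$$
queries always suffice.

### 3.2 Why the transition cost is sharp

Let $\mathcal F(L,R,\Delta)$ consist of the functions, in all dimensions, that satisfy Assumptions 2.1–2.2 with $x^0=0$ and $\Delta_0\ge\Delta$. A method may know $L,R,\Delta,\varepsilon$. Its first query is $x^0$, and its output counts as a query. No span restriction is imposed. For $0<\varepsilon\le\Delta/2$, write
$$T=(LR^{p+1}/\Delta)^{1/(p+1)},\qquad J=\log(\Delta/\varepsilon).$$

**Theorem 3.2 (Lower bound).** Let $T\ge C\sqrt J$ for a sufficiently large $C$. Consider a randomized method that makes at most $K$ queries. Suppose that on each $f\in\mathcal F(L,R,\Delta)$, with probability at least $2/3$, all its queries lie in $\mathcal C_0$ and one is an $\varepsilon$-solution. Then
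$$K\ge cT\sqrt J.$$

The proof is in Appendix A. It uses only functions whose $p$th derivative is globally $L$-Lipschitz and whose initial sublevel set lies in the ball of radius $R$. Combining the two theorems determines the deterministic complexity.

**Corollary 3.3 (Confined complexity).** For $0<\varepsilon\le\Delta/2$, the least worst-case number of queries in which a deterministic confined method finds an $\varepsilon$-solution on $\mathcal F(L,R,\Delta)$ is
$$\Theta\Big(1+T\sqrt J+(LR^{p+1}/\varepsilon)^{2/(3p+1)}\Big).$$

*Proof.* For $\Delta_0\ge\Delta$, the middle term of (7) is at most $CT\sqrt J$. This gives the upper bound.

For the last term we use the theorem of Arjevani, Shamir, and Shiff [8]. It states that every deterministic order-$p$ method needs at least $c(LR^{p+1}/\varepsilon)^{2/(3p+1)}$ queries on some convex function with globally $L$-Lipschitz $p$th derivative and a minimizer within distance $R$.

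Apply it with radius $R/2$, and append a coordinate $t$ with the known term $\Delta(1-2t/R)^2$. The result belongs to $\mathcal F(L,R,\Delta)$. Each of its queries can be simulated by one query to the original function.

Theorem 3.2 gives the middle term when $T\ge C\sqrt J$. Otherwise $T\sqrt J\le CJ$. If also $T\sqrt J\ge1$, then
$$LR^{p+1}/\varepsilon=T^{p+1}e^J\ge J^{-(p+1)/2}e^J\ge cJ^{(3p+1)/2}.$$
In the remaining cases, the middle term is thus dominated by one of the other two. ∎

Taking $\Delta=2\varepsilon$ shows that (10) is optimal. For $p=2$, no confined method improves on $LR^3/K^3$ uniformly.

The logarithm can belong to the leading term. For $p=2$, $LR^3=1$, and $\Delta=\varepsilon^{9/10}$, the complexity is $\Theta(\varepsilon^{-3/10}\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$.

## 4 Beyond confined methods

We now take $p=2$ and allow queries outside $\mathcal C_0$, while still assuming smoothness only inside. The transition cost then disappears.

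**Theorem 4.1 (Optimal rate under local smoothness).** Let $p=2$, and let Assumptions 2.1–2.2 hold with known $L,R$. For every $\varepsilon>0$, Algorithm 2 queries an $\varepsilon$-solution within
$$C\big[1+(LR^3/\varepsilon)^{2/7}\big]$$
calls. At a point outside $\mathcal C_0$ it uses only the fact that the point is outside.

This matches the lower bound of [8].

### 4.1 An extrapolation trial with a confined fallback

Rescale so that $L=R=1$. Put
$$A_k=k^{7/2},\qquad a_k=A_{k+1}-A_k,\qquad\theta_k=\frac{a_k}{A_{k+1}},\qquad\lambda_k=\frac1{a_k\theta_k}.$$
Then $\theta_k\asymp(k+1)^{-1}$ and $\lambda_k\asymp(k+1)^{-3/2}$.

**Algorithm 2. Acceleration with outside probes.** Start from $x^0=v^0=w^0=0$. For $k=0,1,\dots$:

1. Put $\bar x^k=x^k+\theta_k(v^k-x^k)$ and $\phi_k=f+\frac{\lambda_k}2\|\cdot-\bar x^k\|^2$.
2. Query $y^k=x^k+\theta_k(w^k-x^k)$. If $\phi_k(y^k)\le0$, set $z=y^k$. Otherwise declare a *miss* and set $z=(1-\theta_k)x^k$.
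3. Repeatedly query $z$ and replace it by the minimizer of $U_z+\frac{\lambda_k}2\|\cdot-\bar x^k\|^2$. Stop at the first queried $z$ with
$$\|\nabla\phi_k(z)\|\le\tfrac18\lambda_k\max\{\|z-y^k\|,\|z-\bar x^k\|\}.$$
4. Set $x^{k+1}=z$, $v^{k+1}=v^k-a_k\nabla f(z)$, and $w^{k+1}=x^k+(z-x^k)/\theta_k$.

Every probe outside $\mathcal C_0$ is a miss. The inner loop is cubic Newton [2], and we first record its cost.

**Lemma 4.2 (Inner work).** Let $\phi=f+\frac\lambda2\|\cdot-\bar x\|^2$ have minimizer $P$. Start the cubic iteration at $z^0$ with $\phi(z^0)\le0$, and put $\rho=\|z^0-P\|$. All iterates lie in $\mathcal C_0$. For $0<\chi\le1$, one of the first
$$C\big(1+\rho/\lambda+\log(1/\chi)\big)$$
iterates has $\|\nabla\phi\|\le\chi\lambda\rho$.

*Proof.* We may assume $\rho>0$. If $\phi(z^j)\le0$, model minimality gives $U_{z^j}(z^{j+1})\le0$, so $z^{j+1}\in\mathcal C_0$. By (1) and (2),
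$$
\phi(z^j)-\phi(z^{j+1})\ge\tfrac1{16}\|\nabla\phi(z^{j+1})\|^{3/2},\qquad\phi(z^1)-\phi(P)\le2\rho^3.
$$
Put $s=\rho/\lambda$ and $e_j=(\phi(z^j)-\phi(P))/\lambda^3$. Strong convexity gives $e_j-e_{j+1}\ge e_{j+1}^{3/4}/16$. Passing from level $e$ to level $e/2$ therefore takes at most $1+16e^{1/4}$ steps.

Starting from $e_1\le2s^3$, we reach $e_j\le(\chi s)^{3/2}/16$ within $C(1+s+\log(1/\chi))$ steps. The decrease inequality then gives the required gradient bound at the next iterate. ∎

### 4.2 Why the fallback is rarely needed

The probe lies on the line through the last two iterates. If it fails, either the trajectory bends or the objective changes substantially within a few steps. The potential limits how often this can happen.

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1/2$. Put $K=\lceil\varepsilon^{-2/7}\rceil$.

**Step 1: bound the potential.** Within this proof, set $b_{-1}=0$ and
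$$b_k=\max\{\|w^{k+1}-w^k\|,\|w^{k+1}-v^k\|\},\qquad W_k=\sum_{i<k}b_i^2.$$
The stopping test says that $\|w^{k+1}-v^{k+1}\|\le b_k/8$. Hence $\|w^{k+1}-v^k\|^2\ge b_k^2/2-b_{k-1}^2/64$.

Inequality (6) uses only convexity. It applies here with $\tau=\theta_k$, $\delta=w^{k+1}-v^k$, and $\delta+ag=w^{k+1}-v^{k+1}$. Summing gives
$$
A_k\big(f(x^k)-f(q)\big)+\tfrac12\|v^k-q\|^2+\tfrac15W_k\le\tfrac12\|q\|^2.\tag{11}
$$
Since $\lambda_k\theta_k^2=1/A_{k+1}$, convexity and (11) imply
$$
A_{k+1}\,\phi_k\big((1-\theta_k)x^k+\theta_kq\big)\le A_{k+1}f(q)+\tfrac12\|q\|^2.\tag{12}
$$
For $q=0$, this shows inductively that every inner loop starts with $\phi_k\le0$.

Let $P^k$ minimize $\phi_k$. If $y^k=P^k$, the inner loop stops at once. Otherwise Lemma 4.2 shows that it eventually stops. In both cases
$$\|x^{k+1}-P^k\|\le\theta_kb_k/8.\tag{13}$$

Taking $q=x^\star$ in (11) shows that $x^K$ is an $\varepsilon$-solution and that $W_k\le5/2$. It also bounds $\|v^k\|$ and $\|w^k\|$ by $C$. The same bound holds for $x^k$, which is a convex combination of $w^0,\dots,w^k$.

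**Step 2: bound the available slack.** Put $B_k=\max_{j\le k}(-A_jf(x^j))$. With $q=0$, (11) gives
$$W_k\le5B_k,\qquad\|v^j\|,\ \|w^j\|,\ \|x^j\|\le C\sqrt{B_k}\quad(j\le k).$$
In (12) take $q=tx^j$, where $j$ attains $B_k$ and $0<t\le1$. The right side is at most $-tB_k+Ct^2B_k$. A small constant $t$ gives
$$\phi_k(P^k)\le-cB_k/A_{k+1}.\tag{14}$$

**Step 3: count the misses.** Let $k$ exceed a sufficiently large absolute constant, and put $\beta=b_{k-2}+b_{k-1}+b_k+b_{k+1}$. With $h=A_k(x^k-w^k)$, the updates give
$$
x^{k-1}=w^k+\frac h{A_{k-1}},\qquad y^k=w^k+\frac h{A_{k+1}},\qquad x^{k+2}=w^k+\frac h{A_{k+2}}+\xi,
$$
where $\|\xi\|\le C\theta_k\beta$. For $j\in\{k-1,k\}$, the segment $[x^j,x^{k+2}]$ therefore contains $y^k+\alpha\xi$ with
$$\alpha=\frac{A_j^{-1}-A_{k+1}^{-1}}{A_j^{-1}-A_{k+2}^{-1}}.$$
These two values tend to $2/3$ and $1/2$ as $k\to\infty$. Thus $y^k+\alpha\xi$ lies in the convex hull of $x^{k-1},x^k,x^{k+2}$ for all $\alpha\in[0.55,0.6]$.

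At each of these three vertices,
$$\|\nabla f(x^j)\|\le\frac{9b_{j-1}}{8a_{j-1}},\qquad\|x^j-P^k\|\le C\theta_k(\sqrt{B_k}+\beta).$$
The product of these bounds controls $f(x^j)-f(P^k)$. Also $\|y^k+\alpha\xi-\bar x^k\|\le C\theta_k\beta$. Consequently, for $\alpha\in[0.55,0.6]$,
$$
0\le\phi_k(y^k+\alpha\xi)-\phi_k(P^k)\le\eta:=C\beta(\sqrt{B_k}+\beta)/A_k.
$$

Now decrease $\alpha$ toward zero. While the point remains in $\mathcal C_0$, the function of $\alpha$ above differs from its quadratic Taylor polynomial at $0.6$ by at most $\|\xi\|^3$. The maximum modulus of a quadratic on $[0,0.6]$ is at most $C$ times its maximum modulus on $[0.55,0.6]$. Hence
$$\phi_k(y^k+\alpha\xi)\le\phi_k(P^k)+C(\eta+\|\xi\|^3).$$
If the right side is negative, the segment never reaches $\{f=0\}$, and $\phi_k(y^k)<0$. By (14), a miss therefore requires
$$\beta(\sqrt{B_k}+\beta)+\sqrt k\,\beta^3\ge cB_k.$$

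For $k<K$, this gives $\beta^2\ge c\min\{B_k,B_k^{2/3}K^{-1/3}\}\ge cK^{-1/3}W_k$. Since $\beta^2\le4(W_{k+2}-W_{k-2})$, a miss implies
$$W_{k+2}\ge(1+cK^{-1/3})W_{k-2}.$$
Iteration zero is not a miss and costs at most $C$ queries, by Step 4 below. We may therefore assume that $x^1$ is not an $\varepsilon$-solution. Then $\|\nabla f(x^1)\|\ge c\varepsilon$, so $W_1\ge c\varepsilon^2$. As $W_k\le5/2$, there are at most $CK^{1/3}\log K$ misses before iteration $K$.

**Step 4: count the queries.** If there is no miss, (13) gives $\rho\le\frac98\theta_kb_k$ in Lemma 4.2. Take $\chi=1/10$. The resulting iterate is at distance at least $0.9\rho$ from $y^k$, so it passes the stopping test. These iterations cost at most
$$C\sum_{k<K}\big(1+\sqrt{k+1}\,b_k\big)\le CK$$
queries, by Cauchy–Schwarz.

After a miss, $\rho\le\theta_k\|w^{k+1}\|+\theta_kb_k/8\le C\theta_k$. Take $\chi=c\varepsilon$. Within $C\sqrt K$ queries we obtain $z$ with $\|z\|\le C$ and $\|\nabla\phi_k(z)\|\le C\chi$. If $z$ fails the stopping test, then $\|\nabla f(z)\|\le9\|\nabla\phi_k(z)\|$. For small $c$, it is then already an $\varepsilon$-solution.

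The misses therefore cost at most $CK^{5/6}\log K\le CK$ queries before an $\varepsilon$-solution is found. ∎

## 5 Conclusion

Level-set invariance has a definite oracle cost. In the worst case, a confined method must cover a length $R\sqrt{\log(\Delta/\varepsilon)}$ in steps of order $(\Delta/L)^{1/(p+1)}$. Algorithm 1 pays this cost and is otherwise as fast as unrestricted optimal methods. For Lipschitz Hessians the cost is due to confinement alone, since outside probes remove it under the same assumptions.

These methods use full derivatives and a supplied bound $L$, so they do not have the fixed Hessian–vector budget of CaCuSESOP. Theorem 4.1 is proved only for $p=2$. Its analogue for higher orders is left open.

## Appendix A. Proof of the confined lower bound

The hard function reveals about $J$ orthogonal directions one at a time. The method must travel about $R/\sqrt J$ along each before it sees the next. It must also move slowly, because a steep wall could begin anywhere along the way.

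*Proof of Theorem 3.2.*

**Step 1: construct the functions.** Put
$$n=\Big\lceil\frac J{(p+1)\log3}\Big\rceil,\qquad\Lambda=\frac R{2\sqrt{n+1}},\qquad\ell=C_0\Big(\frac\Delta L\Big)^{1/(p+1)},$$
where $C_0$ is large and depends only on $p$. The hypothesis on $T$ lets us assume $\ell\le\Lambda$.

For orthonormal vectors $e^0,\dots,e^n\in\mathbb R^d$, define $y_0=0$ and $y_j(x)=1-x^Te^j/\Lambda$ for $1\le j\le n$. Set
$$F=(1+3^{p+1})\Delta,\qquad\psi(t)=F\,(t_+/\ell)^{p+1},$$
$$
f(x)=\Delta\Big(1-\frac{x^Te^0}\Lambda\Big)^2+3^{p+1}\Delta\sum_{j=1}^n(y_j-3y_{j-1})_+^{p+1}+\psi\big(\|x\|-R/2\big).
$$
We call the terms of the sum *links*. For $1\le j\le n$ and $b\in(\Lambda/4,\Lambda/2)$, add a wall:
$$f_{j,b}(x)=f(x)+\psi(x^Te^j-b).$$

All these functions are convex, nonnegative, of class $C^p$, and equal to $F$ at the origin.

The affine map $x\mapsto(y_j-3y_{j-1})_j$ is $(4/\Lambda)$-Lipschitz. Hence the sum of the links has a $C\Delta/\Lambda^{p+1}$-Lipschitz $p$th derivative. Each term $\psi$ contributes at most $C\Delta/\ell^{p+1}$. For the radial term this follows from the chain rule, since the $i$th derivative of the norm is bounded by $C\|x\|^{1-i}$. For large $C_0$ the total is at most $L$.

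Every initial sublevel set lies in the ball of radius $R/2+\ell\le R$. Every function equals $F-\Delta$ at $\Lambda e^0$. Thus all of them belong to $\mathcal F(L,R,\Delta)$.

The function $f$ vanishes at $\Lambda(e^0+\dots+e^n)$. On the other hand,
$$y_n\le\sum_{j=1}^n3^{n-j}(y_j-3y_{j-1})_+.$$
If $y_n\ge1/2$, some $y_j-3y_{j-1}$ is therefore at least $3^{-n}$. In that case $f\ge3^{-(n-1)(p+1)}\Delta>\varepsilon$. Every $\varepsilon$-solution of $f$ thus satisfies
$$x^Te^n>\Lambda/2.\tag{15}$$

**Step 2: show that the directions are found in order.** Choose the orthonormal vectors uniformly at random. Consider an auxiliary oracle with a state $i$, initially $1$. At a query $x$, it increases $i$ by one if $i<n$ and $x^Te^i\ge\Lambda/2$. It then answers for $f$ with all links after the $i$th removed.

A query made in state $i$ is determined by the random seed and $e^0,\dots,e^i$. Given these, each $e^j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. If $\|x\|\le R$, Chebyshev's inequality gives
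$$\Pr\big(|x^Te^j|>\Lambda/4\big)\le\frac{16R^2}{\Lambda^2(d-n)}.$$
For large $d$, a union bound shows that the following holds with probability at least $11/12$. Every query of norm at most $R$, made in any state $i$, satisfies
$$|x^Te^j|\le\Lambda/4\qquad\text{for all }j>i.\tag{16}$$

At such a query, each removed link has $y_{j-1}>1/2$ and $y_j\le5/4$. It vanishes in a neighborhood, so the auxiliary answer is the true answer. The two runs thus agree until a query leaves the ball of radius $R$.

A successful run on $f$ never leaves that ball. Hence there is an event $G$ of probability at least $2/3-1/12=7/12$ on which the true run succeeds and obeys (16).

**Step 3: place a wall at random.** Fix a run in $G$. For each $j$ and each $b\in(\Lambda/4,\Lambda/2)$, consider the first query with $x^Te^j>b$. By (15), (16), and the rule for changing states, this query exists and is made in state $j$.

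Call $(j,b)$ *gentle* if that query has $x^Te^j\le b+\ell$. Each query accounts for one value of $j$ and for values of $b$ of total length at most $\ell$. The fraction of gentle pairs is therefore at most $4K\ell/(n\Lambda)$.

Choose $(j,b)$ uniformly and independently, and run the method on $f_{j,b}$ with the same seed. The wall and its first $p$ derivatives vanish where $x^Te^j\le b$. The new run therefore makes the same first query beyond $b$. If the pair is not gentle, that query has
$$f_{j,b}(x)>\psi(\ell)=F=f_{j,b}(0),$$
so the method leaves the initial sublevel set.

Its failure probability is at most $1/3$ on each function. Averaging gives
$$\frac7{12}\Big(1-\frac{4K\ell}{n\Lambda}\Big)\le\frac13.$$
Hence $K\ge3n\Lambda/(28\ell)\ge cT\sqrt J$. ∎
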